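\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\cx}{\check{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bde}{\boldsymbol{\delta}}
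\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fD}{\mathfrak{D}}

\title{The Price of Hiding Crowd Sensors in Linear Gaussian State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
State estimation for a linear Gaussian system is studied when each measurement comes from a sensor drawn i.i.d.\ from a finite pool. The sensor identities must be hidden from an adversary who sees both the estimates and the true state, and leakage is a conditional mutual information rate. The process noise covariance and the error weight are assumed positive definite, and finite error is assumed attainable without privacy. The least mean-square error at leakage $\epsilon$, over all causal estimators, is determined up to constant factors as $\epsilon\to0$. It is governed by the modes that are unobservable from the outputs common to all sensors. If these modes are stable, zero leakage has a finite cost, which is shown to be a limit of semidefinite programs. If their spectral radius is one, the error has order $\epsilon^{-(2r-1)/(2r+1)}$, where $r$ is the size of their largest Jordan block on the unit circle. Otherwise, it has order $1/\epsilon$. An example shows that adding noise inside a Luenberger observer, as proposed earlier, can fail to reach small leakage at any noise level.
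\end{abstract}

\section{Introduction}
In crowd sensing, an operator tracks a quantity such as traffic or temperature from readings supplied by members of the public~\cite{ganti}. Devices differ in what they measure and in how well they measure it. The published estimates therefore carry traces of who contributed and when. The operator needs to know how much accuracy must be given up to remove those traces.

Two lines of work address privacy in dynamic estimation. Under differential privacy, Le Ny and Pappas~\cite{leny} and Degue and Le Ny~\cite{degue} filter a signal, perturb it, and filter it again. Among information-theoretic approaches, Weng, Nekouei, and Johansson~\cite{weng} derive a Bellman equation for hiding a Markov chain that drives the state. Liu, Kawano, and Cao~\cite{liu} design linear estimators for stable systems that hide a function of the state under pointwise maximal leakage. In a related encryption problem, Hu et al.~\cite{hu} connect the growth in time of an eavesdropper's error to detectability and Jordan structure.

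The closest work is that of Farokhi~\cite{farokhi}, whose model and leakage measure we adopt. That paper injects Gaussian noise into a Luenberger observer, bounds the leakage from above, and concludes that every level $\epsilon>0$ is reached with enough noise~\cite[Proposition~2 and Corollary~1]{farokhi}. The argument is sound when the product of the observer gain and the output matrix is the same for all sensors, as in the example of that paper. It then certifies an error of order $1/\epsilon$. For general pools the conclusion fails, as Proposition~\ref{prop:floor} below shows. No lower bound on the cost of privacy is given in~\cite{farokhi}.

Here we optimize over all causal estimators, including nonlinear, time-varying, and randomized ones. We assume that the process noise covariance and the error weight are positive definite and that some estimator has finite error. Theorem~\ref{thm:main} gives matching upper and lower bounds on the optimal error as $\epsilon\to0$. The only possible exponents of $1/\epsilon$ are $0,\frac13,\frac35,\frac57,\dots$, and $1$, and linear algebra decides which one applies. In the case just described, where~\cite{farokhi} certifies $O(1/\epsilon)$, the exponent is $0$. Whenever the exponent is $0$, Theorem~\ref{thm:zero} gives the exact optimal error at zero leakage.

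Several of our tools are classical. The lower bound adapts the integration by parts behind the van Trees inequality~\cite{gill}, with the leakage taking the place of Fisher information. Degrading all sensors to a common one is an instance of the comparison of linear normal experiments~\cite{hansen}. The estimator for the fractional exponents combines the two-stage structure of~\cite{leny,degue} with low-gain design~\cite{lin} and inverse-probability weighting~\cite{horvitz}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:result} states the results. Section~\ref{sec:numerical} evaluates them on small systems, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

\subsection{Notation}
The tuple $(x[j],\dots,x[k])$ is written $x[j:k]$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Information is measured in nats. The letter $c$ denotes a positive constant that depends only on the model and may change between occurrences. We write $f\asymp g$ if $f/c\le g\le cf$ for all sufficiently small $\epsilon>0$.

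\section{Problem Formulation}\label{sec:problem}
The state $\bx[k]\in\mathbb{R}^n$ and the measurement $\by[k]$ obey
\begin{align*}
\bx[k+1]=A\bx[k]+\bw[k],\qquad \by[k]=C_{\bs[k]}\bx[k]+\bv_{\bs[k]}[k],\qquad k\ge0,
\end{align*}
where $\bs[k]\in\S=\{1,\dots,m\}$ is the sensor that reports at time $k$.

\begin{assumption}\label{as:model}
The variables $\bx[0]$, $\bw[k]$, $\bv_i[k]$, and $\bs[k]$, for $k\ge0$ and $i\in\S$, are mutually independent. The first three are zero-mean Gaussian with covariances $X_0$, $W$, and $V_i$, and $\mathbb{P}\{\bs[k]=i\}=p(i)>0$.
\end{assumption}

A \emph{causal estimator} publishes $\hx[k]$, a measurable function of $\bs[0:k-1]$, $\by[0:k-1]$, and a secret random seed that is independent of the variables above. An example is the observer of~\cite{farokhi},
\begin{align}\label{eq:observer}
\hx[k+1]=A\hx[k]+L(\by[k]-C_{\bs[k]}\hx[k])+\bxi[k],\qquad \hx[0]=0,
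\end{align}
where $\bxi$ is white Gaussian noise with covariance $\Xi$. With $\be[k]=\hx[k]-\bx[k]$ and a weight $\Omega\succeq0$, the error and the leakage of an estimator are
\begin{align*}
\fP=\limsup_{N\to\infty}\frac1{N+1}\sum_{k=0}^N\E\{\be[k]^\top\Omega\be[k]\},\qquad
\fI=\limsup_{N\to\infty}\frac1{N+1}I(\bs[0:N];\hx[0:N]\,|\,\bx[0:N]).
\end{align*}

\begin{definition}[Optimal Trade-Off]
For $\epsilon\ge0$, an estimator is $\epsilon$-private if $\fI\le\epsilon$. The infimum of $\fP$ over all $\epsilon$-private causal estimators is denoted by $\fD(\epsilon)$.
\end{definition}

\begin{assumption}\label{as:pd}
$W\succ0$ and $\Omega\succ0$.
\end{assumption}

\begin{assumption}\label{as:finite}
Some causal estimator, not necessarily private, has $\fP<\infty$.
\end{assumption}

Without Assumption~\ref{as:finite}, $\fD$ is identically infinite. The assumption follows from the hypothesis in~\cite{farokhi} that the error covariance of~\eqref{eq:observer} converges. The matrices $X_0$ and $V_i$ may be singular.

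The selections are independent of one another and of the state. Hence, for disjoint sets $J_1,J_2,\ldots\subseteq\{0,\dots,N\}$, the chain rule~\cite{cover} gives
\begin{align}\label{eq:super}
\sum_l I\big((\bs[k])_{k\in J_l};\bx[0:N],\hx[0:N]\big)\le I(\bs[0:N];\hx[0:N]\,|\,\bx[0:N]).
\end{align}
Our goal is to find how $\fD(\epsilon)$ behaves for small $\epsilon$ and to construct estimators that match this behavior.

\section{Results}\label{sec:result}
We begin by showing that tuning $\Xi$ in~\eqref{eq:observer} is not enough.

\begin{proposition}\label{prop:floor}
Under Assumption~\ref{as:model}, let $n=1$, $m=2$, $A=W=V_1=V_2=C_1=1$, $C_2=2$, and $p(1)=p(2)=L=1/2$. For every $\Xi\ge0$, the error variance of~\eqref{eq:observer} converges to $(10+8\Xi)/7$, and $\fI>0.01$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:floor}.
\end{proof}

This is a counterexample to~\cite[Corollary~1]{farokhi}. The proof given there holds the limiting error covariance fixed while $\Xi$ grows. In fact the injected noise enlarges the error, and a larger error makes the sensors easier to tell apart.

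The optimal trade-off depends on what the sensors have in common. Let
\begin{align*}
\mathcal{K}=\ker C_1+\dots+\ker C_m,
\end{align*}
and let $C_0$ be a matrix of full row rank with kernel $\mathcal{K}$. Its rows span the intersection of the row spaces of $C_1,\dots,C_m$. If $\mathcal{K}=\mathbb{R}^n$, then $C_0$ has no rows and the terms involving it vanish. Let $\mathcal{C}$ be the matrix obtained by stacking $C_1,\dots,C_m$.

\begin{definition}[Exposed Modes]
Let $\mathcal{U}$ be the largest $A$-invariant subspace of $\mathcal{K}$, that is, the unobservable subspace of $(A,C_0)$. Let $\rho$ be the spectral radius of $A|_{\mathcal{U}}$, with $\rho=0$ if $\mathcal{U}=\{0\}$. If $\rho=1$, let $r$ be the largest size of a Jordan block of $A|_{\mathcal{U}}$ whose eigenvalue has modulus one.
\end{definition}

The next result holds for every estimator. It says that the error must be large if some path in $\mathcal{K}$ grows to unit size with little forcing and has small total magnitude.

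\begin{proposition}\label{prop:lower}
Let Assumptions~\ref{as:model} and~\ref{as:pd} hold. For every $\epsilon$-private causal estimator, every $T\ge1$, and all $h[0],\dots,h[T]\in\mathcal{K}$ with $h[0]=0$ and $\|h[T]\|=1$,
\begin{align}\label{eq:key}
\frac1{\sqrt{1+\fP}}\le c\Big(\sum_{k=1}^T\|h[k]-Ah[k-1]\|^2\Big)^{1/2}+c\sqrt\epsilon\sum_{k=1}^T\|h[k]\|.
\end{align}
Moreover:
\begin{enumerate}
\item[(a)] if $\rho>1$, then $\fD(\epsilon)\ge\epsilon^{-1}/c$ for small $\epsilon>0$;
\item[(b)] if $\rho=1$, then $\fD(\epsilon)\ge\epsilon^{-(2r-1)/(2r+1)}/c$ for small $\epsilon>0$;
\item[(c)] if Assumption~\ref{as:finite} holds, then $(A,\mathcal{C})$ is detectable.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

The matching estimators start from the following form of the Gauss--Markov theorem.

\begin{lemma}\label{lem:gm}
For each $i\in\S$, there is a matrix $M_i$ with $M_iC_i=C_0$ such that $Q_i:=M_iV_iM_i^\top$ has the following property. If $MC_i=BC_0$ for some matrices $M$ and $B$, then $MV_iM^\top\succeq BQ_iB^\top$.
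\end{lemma}

\begin{proof}
Since $\ker C_i\subseteq\ker C_0$, some $M'$ satisfies $M'C_i=C_0$. Let $J$ be the orthogonal projector onto $\ker C_i^\top$ and put $M_i=M'-M'V_iJ(JV_iJ)^\dagger J$, where $\dagger$ is the pseudoinverse. Then $M_iC_i=C_0$ and $M_iV_iJ=0$. If $MC_i=BC_0$, then $X=M-BM_i$ satisfies $X=XJ$, so $MV_iM^\top=BQ_iB^\top+XV_iX^\top$.
\end{proof}

Fix $Q_0$ with $Q_0\succeq Q_i$ for all $i$. Using independent standard Gaussian vectors $\mathbf{n}[k]$, the operator can compute the \emph{common measurement}
\begin{align}\label{eq:common}
\by_0[k]=M_{\bs[k]}\by[k]+(Q_0-Q_{\bs[k]})^{1/2}\mathbf{n}[k]=:C_0\bx[k]+\bv_0[k].
\end{align}
Given the sequences $\bs$ and $\bx$, the noise $\bv_0$ is white Gaussian with covariance $Q_0$. Thus $(\bx,\by_0)$ is independent of $\bs$, and $\by_0$ can be used without any leakage.

The pair induced by $(A,C_0)$ on $\mathbb{R}^n/\mathcal{U}$ is observable. We can therefore fix $L_0$ so that $G=A-L_0C_0$ induces a Schur stable map on this quotient. On $\mathcal{U}$, the map $G$ equals $A$.

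\begin{proposition}\label{prop:upper}
Let Assumption~\ref{as:model} hold.
\begin{enumerate}
\item[(a)] If $\rho<1$, the estimator $\hx[k+1]=G\hx[k]+L_0\by_0[k]$ with $\hx[0]=0$ has $\fI=0$ and $\fP<\infty$.
\item[(b)] If $\rho=1$ and $(A,\mathcal{C})$ is detectable, then for every $T\ge2$ some causal estimator has $\fP\le cT^{2r-1}$ and $\fI\le cT^{-2r-1}$.
\item[(c)] Let $\tx$ be a causal estimator whose error for the weight $I$ is $D<\infty$. Publishing $\tx+\bxi$, where $\bxi$ is independent white Gaussian noise with covariance $\lambda I$, gives $\fP\le\|\Omega\|D+\lambda\trace\Omega$ and $\fI\le D/(2\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

The estimator in (b) averages an accurate internal estimate over about $T$ steps, adds noise of variance $T^{2r}$, and averages again. In both (b) and (c), the masking noise never enters a computation that depends on the sensor identity. This is how the floor in Proposition~\ref{prop:floor} is avoided. The two propositions combine into the main result.

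\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:finite}, $\fD(\epsilon)$ is finite for every $\epsilon>0$, and
\begin{align*}
\fD(\epsilon)\asymp
\begin{cases}
1,&\rho<1,\\
\epsilon^{-(2r-1)/(2r+1)},&\rho=1,\\
\epsilon^{-1},&\rho>1.
\end{cases}
\end{align*}
Furthermore, $\fD(0)<\infty$ if and only if $\rho<1$, that is, if and only if $(A,C_0)$ is detectable.
\end{theorem}

\begin{proof}
Since $\bw[k-1]$ is independent of $(\bx[k-1],\hx[k])$, every estimator has $\fP\ge\trace(\Omega W)>0$. The other lower bounds are in Proposition~\ref{prop:lower}, and they force $\fD(0)=\infty$ when $\rho\ge1$. The upper bounds follow from Proposition~\ref{prop:upper}. In part (b), detectability comes from Proposition~\ref{prop:lower}(c), and we take $T=\max\{2,(c/\epsilon)^{1/(2r+1)}\}$. In part (c), we use the estimator of Assumption~\ref{as:finite} and $\lambda=D/(2\epsilon)$.
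\end{proof}

To compare with~\cite{farokhi}, suppose that $LC_i$ does not depend on $i$ and that the error covariance of~\eqref{eq:observer} converges. Then $LC_i$ vanishes on $\mathcal{K}$, and $A-LC_i$ is Schur stable because $W\succ0$. Hence $\rho<1$, and an error of order $1/\epsilon$ at leakage $\epsilon$ improves to a bounded error at leakage zero.

When $\rho<1$, the limiting error can be found exactly. Let $\Gamma_d\succ0$ be the covariance that $\bx[0:d-1]$ would have if $X_0=W$. For a strictly block lower triangular matrix $B$ with $d\times d$ blocks of size $n\times\operatorname{rank}C_0$, put $E_B=B(I_d\otimes C_0)-I$. Define
\begin{align}\label{eq:sdp}
\begin{split}
\Pi_d=\inf_{B,R}\ &\trace\big((I_d\otimes\Omega)(E_B\Gamma_dE_B^\top+R)\big)\\
\text{subject to }\ &R\succeq B\diag(Q_{s_0},\dots,Q_{s_{d-1}})B^\top\quad\text{for all }s\in\S^d.
\end{split}
\end{align}
By Schur complements, this is a semidefinite program.

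\begin{theorem}\label{thm:zero}
Let Assumptions~\ref{as:model} and~\ref{as:pd} hold and let $\rho<1$. For every $d\ge1$,
\begin{align*}
\frac{\Pi_d}{d}\le\lim_{\epsilon\downarrow0}\fD(\epsilon)=\fD(0)\le\frac{\Pi_d}{d}+\frac{c}{\sqrt d}.
\end{align*}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:zero}.
\end{proof}

\begin{corollary}\label{cor:riccati}
In the setting of Theorem~\ref{thm:zero}, suppose that some sensor $i$ has $Q_i\succeq Q_j$ for all $j\in\S$, which is automatic if $\operatorname{rank}C_0\le1$. Then $\fD(0)=\trace(\Omega P)$, where $P$ is the limit of
\begin{align*}
P_{k+1}=AP_kA^\top+W-AP_kC_0^\top(C_0P_kC_0^\top+Q_i)^{-1}C_0P_kA^\top,\qquad P_0=W.
\end{align*}
\end{corollary}

\begin{proof}
Only the constraint for $s=(i,\dots,i)$ matters in~\eqref{eq:sdp}. The program is then the linear prediction problem for the output matrix $C_0$ and noise covariance $Q_i$. The Kalman predictor solves it~\cite{anderson}, so $\Pi_d=\sum_{k<d}\trace(\Omega P_k)$. The Riccati map is monotone and $P_1\succeq P_0$, so $P_k$ increases. It is bounded because $\Pi_d\le d\,\fD(0)$. Now let $d\to\infty$ in Theorem~\ref{thm:zero}.
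\end{proof}

\section{Numerical Illustration}\label{sec:numerical}
All examples use $\Omega=I$ and $W\succ0$. For the system of Proposition~\ref{prop:floor}, we have $C_0=1$, $Q_1=1$, and $Q_2=1/4$. Corollary~\ref{cor:riccati} gives $P^2=P+1$. Zero leakage therefore costs $\fD(0)=(1+\sqrt5)/2$, although no choice of $\Xi$ makes the observer in that proposition $0.01$-private.

The two-room temperature model of~\cite{farokhi} has two equally likely sensors and
\begin{align*}
A=\begin{bmatrix}0.991&0.0075\\0.006&0.990\end{bmatrix},\quad W=10^{-4}I,\quad C_1=C_2=\begin{bmatrix}1&0\end{bmatrix},\quad V_1=0.1,\quad V_2=0.01.
\end{align*}
Corollary~\ref{cor:riccati} yields
\begin{align*}
P\approx10^{-3}\begin{bmatrix}2.69&1.19\\1.19&5.04\end{bmatrix},\qquad\fD(0)\approx7.7\times10^{-3}.
\end{align*}
This value is attained by adding noise of variance $0.09$ to the readings of sensor~2 and running the Kalman predictor designed for sensor~1.

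Now let $C_1=[1\ \ 0]$ and $C_2=[0\ \ 1]$, so that $\mathcal{U}=\mathbb{R}^2$, and consider
\begin{align*}
A=\begin{bmatrix}0.99&0.01\\0.01&0.99\end{bmatrix}\qquad\text{or}\qquad A=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\end{align*}
The first matrix describes two rooms insulated from the outside, with a sensor in each. It has $\rho=r=1$, so $\fD(\epsilon)\asymp\epsilon^{-1/3}$. The second describes a vehicle with one position sensor and one speed sensor. It has $\rho=1$ and $r=2$, so $\fD(\epsilon)\asymp\epsilon^{-3/5}$. In both cases, Assumption~\ref{as:finite} follows from Proposition~\ref{prop:upper}(b).

Finally, take a scalar system with $A>1$, $C_1=1$, $C_2=0$, and $p(2)A^2<1$. The observer~\eqref{eq:observer} with $L=A$ has finite error and $\rho=A$, so $\fD(\epsilon)\asymp1/\epsilon$.

\section{Conclusions and Future Work}\label{sec:conc}
Under Assumptions~\ref{as:model}--\ref{as:finite}, the order of the error needed to hide crowd sensors is set by the modes that are unobservable from their common output. When those modes are stable, the exact cost of zero leakage is the limit of $\Pi_d/d$. We have not determined the leading constants for $\rho\ge1$, and our lower bounds do not cover singular $W$ or $\Omega$. It would also be useful to approximate~\eqref{eq:sdp} without its $m^d$ constraints and to allow correlated sensor selections.

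\appendices

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}
The error satisfies $\be[k+1]=\alpha_{\bs[k]}\be[k]+\boldsymbol{\nu}[k]$ with $\alpha_1=1/2$ and $\alpha_2=0$. Here $\boldsymbol{\nu}$ is white Gaussian noise of variance $\sigma^2=5/4+\Xi$, independent of $\bs$ and $\be[0]$. Thus $\E\be[k+1]^2=\frac18\E\be[k]^2+\sigma^2$, which gives the stated limit.

Fix $k\ge1$ and condition on $\bs[0:k]$. The pair $(\be[k],\be[k+1])$ is zero-mean Gaussian, and $\be[k]$ has variance at least $\sigma^2$. Its correlation coefficient $\varrho$ is therefore at least $1/\sqrt5$ if $\bs[k]=1$, and it is zero if $\bs[k]=2$. The two entries have the same sign with probability $\frac12+\frac1\pi\arcsin\varrho$. This event consequently has probability at least $0.647$ given $\bs[k]=1$, and $0.5$ given $\bs[k]=2$. By Pinsker's inequality,
\begin{align*}
I(\bs[k];\be[k],\be[k+1])\ge2(0.147/2)^2>0.0108.
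\end{align*}
Summing over $1\le k<N$ and using~\eqref{eq:super} gives $\fI>0.01$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We may assume $\fP<\infty$. Fix $N$ and put $Z=(\bx[0:N],\hx[0:N])$ and $\iota_k=I(\bs[k];Z)$.

\emph{Step 1: an exact identity for each sensor.}
Fix $1\le\tau\le N$ and a unit vector $u$. Let
\begin{align*}
\sigma_\tau=(1+\E\|\be[\tau]\|^2)^{1/2},\qquad\phi=u^\top(\bx[\tau]-\hx[\tau])/\sigma_\tau.
\end{align*}
Given $\bx[0]$, the vector $\bx[1:\tau]$ has a Gaussian density. The negative gradient of its logarithm with respect to $\bx[k]$ is
\begin{align*}
\bth[k]=W^{-1}\bw[k-1]-1_{\{k<\tau\}}A^\top W^{-1}\bw[k],\qquad1\le k\le\tau.
\end{align*}
For $b\in\mathbb{R}^n$, define the following function of $Z$, which is linear in $b$:
\begin{align*}
F_{k,b}=1_{\{k=\tau\}}\,\sigma_\tau^{-1}u^\top b\cos\phi-b^\top\bth[k]\sin\phi.
\end{align*}
We claim that
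\begin{align}\label{eq:stein}
\E\{F_{k,b}\,|\,\bs[k]=i\}=0\qquad\text{for all }b\in\ker C_i.
\end{align}
Condition on $\bx[0]$, the seed, all measurement noises, and all selections, with $\bs[k]=i$. This leaves the above density unchanged. Moving $\bx[k]$ in the direction $b$, with the other states fixed, changes no measurement. So $\hx[\tau]$ is constant on each such line. On that line, $F_{k,b}$ times the density is the derivative of $\sin\phi$ times the density, and it integrates to zero. Fubini's theorem gives~\eqref{eq:stein}. No smoothness of the estimator is used.

\emph{Step 2: removing the conditioning.}
For probability densities $f_1$ and $f_2$ with respect to a common measure, the Cauchy--Schwarz inequality gives
\begin{align*}
\Big|\int F(f_1-f_2)\Big|^2\le\int(\sqrt{f_1}-\sqrt{f_2})^2\cdot2\int F^2(f_1+f_2).
\end{align*}
The first factor is at most the relative entropy of $f_1$ with respect to $f_2$. Let $f_1$ be the law of $Z$ given $\bs[k]=i$, and let $f_2$ be the law of $Z$. Their relative entropy is at most $\iota_k/p(i)$. Also, $|F_{k,b}|\le\|b\|(1+\|\bth[k]\|)$, and $\bth[k]$ is independent of $\bs[k]$ with $\E\|\bth[k]\|^2\le c$. Hence~\eqref{eq:stein} yields
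\begin{align}\label{eq:approx}
|\E F_{k,b}|\le c\|b\|\sqrt{\iota_k}
\end{align}
for $b\in\ker C_i$. Every $b\in\mathcal{K}$ is a sum of vectors $b_i\in\ker C_i$ with $\sum_i\|b_i\|\le c\|b\|$. By linearity, \eqref{eq:approx} holds for all $b\in\mathcal{K}$.

\emph{Step 3: summing along the path.}
Let $T\le\tau\le N$, $t=\tau-T$, and $u=h[T]$. Since $h[0]=0$,
\begin{align*}
\sum_{k=1}^TF_{t+k,h[k]}=\frac{\cos\phi}{\sigma_\tau}-\sin\phi\sum_{k=1}^T(h[k]-Ah[k-1])^\top W^{-1}\bw[t+k-1].
\end{align*}
The terms of the last sum are independent with zero mean, and $\E\cos\phi\ge1-\E\phi^2/2\ge1/2$. Taking expectations and using~\eqref{eq:approx},
\begin{align*}
\frac1{2\sigma_\tau}\le c\Big(\sum_{k=1}^T\|h[k]-Ah[k-1]\|^2\Big)^{1/2}+c\sum_{k=1}^T\|h[k]\|\sqrt{\iota_{t+k}}.
\end{align*}
Average over $\tau=T,\dots,N$. On the left, apply Jensen's inequality to the convex function $z\mapsto(1+z)^{-1/2}$. On the right, the average of $\sqrt{\iota_{t+k}}$ is at most $(\sum_{j=0}^N\iota_j/(N-T+1))^{1/2}$. By~\eqref{eq:super}, the upper limit of this quantity is at most $\sqrt\epsilon$. Letting $N\to\infty$ and using $\Omega\succ0$ proves~\eqref{eq:key}.

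\emph{Step 4: choosing the path.}
For (a), take an eigenvalue $\mu$ of $A|_{\mathcal{U}}$ with $|\mu|>1$ and a complex eigenvector $q$ of $A|_{\mathcal{U}}$ for $\mu$, scaled so that $\|\re q\|=1$. Put $h[k]=\re(\mu^{k-T}q)$ for $1\le k\le T$. The first sum in~\eqref{eq:key} equals $\|h[1]\|^2$, which tends to zero as $T\to\infty$. The second sum stays bounded. Hence $(1+\fP)^{-1/2}\le c\sqrt\epsilon$.

For (b), rescale a Jordan chain of length $r$ to obtain $q_1,\dots,q_r$ in the complexification of $\mathcal{U}$ with $Aq_j=\mu(q_j+q_{j-1})$, where $|\mu|=1$, $q_0=0$, and $\re q_1\ne0$. For $T\ge r$, let
\begin{align*}
\tilde h[k]=\mu^{k-T}\binom Tr^{-1}\sum_{j=1}^r\binom k{r-j+1}q_j,\qquad0\le k\le T.
\end{align*}
Then $\tilde h[0]=0$, $\|\tilde h[k]\|\le c$, and $\tilde h[T]\to q_1$ as $T\to\infty$. Pascal's rule gives
\begin{align*}
\tilde h[k]-A\tilde h[k-1]=\mu^{k-T}\binom Tr^{-1}q_r.
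\end{align*}
For large $T$, we apply~\eqref{eq:key} to $h=\re\tilde h/\|\re\tilde h[T]\|$ and obtain
\begin{align*}
(1+\fP)^{-1/2}\le c\,T^{1/2-r}+c\,T\sqrt\epsilon.
\end{align*}
The choice $T=\lceil\epsilon^{-1/(2r+1)}\rceil$ proves (b).

For (c), suppose that $(A,\mathcal{C})$ is not detectable. Then $A$ has an eigenvector that is annihilated by every $C_i$ and whose eigenvalue has modulus at least one. Build the path from this vector as above, with $r$ replaced by $1$ if the modulus is one. The path lies in $\bigcap_i\ker C_i$, where~\eqref{eq:stein} gives $\E F_{k,b}=0$. So~\eqref{eq:key} holds without its last term for every causal estimator. Letting $T\to\infty$ contradicts $\fP<\infty$.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
In (a), $G$ is Schur stable and $\be[k+1]=G\be[k]+L_0\bv_0[k]-\bw[k]$, so $\fP<\infty$. The leakage is zero because $(\bx,\by_0)$ is independent of $\bs$.

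For the other parts, let $\bxi$ be white Gaussian noise with covariance $\lambda I$, independent of a sequence $\bet$. Mutual information is at most the mean relative entropy from the conditional law of the output to any fixed law. Taking the law of $\bxi$ as the fixed law gives
\begin{align}\label{eq:channel}
I\big(\bet[0:N];(\bet+\bxi)[0:N]\big)\le\frac1{2\lambda}\sum_{k=0}^N\E\|\bet[k]\|^2.
\end{align}
In (c), put $\bet=\tx-\bx$. On the horizon $0,\dots,N$, we have $I(\bs;\tx+\bxi\,|\,\bx)\le I(\bs,\bx,\bet;\bet+\bxi)=I(\bet;\bet+\bxi)$. So~\eqref{eq:channel} bounds the leakage. The error bound follows from the independence of $\bxi$. It remains to prove (b).

\emph{Step 1: a low gain.}
We construct a real matrix $K_T$ such that $G_T=G-K_T$ satisfies, for all $j\ge0$ and $T\ge2$,
\begin{align}\label{eq:lowgain}
\|G_T^j\|\le c\,T^{r-1}e^{-j/(cT)},\qquad\|G_T^jK_T\|\le c\,T^{-1}e^{-j/(cT)}.
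\end{align}
The matrix $G$ has spectral radius one, and its Jordan blocks on the unit circle are those of $A|_{\mathcal{U}}$. Work in a fixed complex Jordan basis that is closed under conjugation and is real for real eigenvalues. Take $K_T$ block diagonal and zero on the stable blocks.

After rescaling the basis, each remaining block is $\mu(I+S)$, where $|\mu|=1$ and $S$ is the upper shift matrix of some size $\ell\le r$. Let $f$ be the first coordinate vector. Since $(S,f^\top)$ is observable, there is a real vector $\beta$ such that $-1$ is the only eigenvalue of $Y=S-\beta f^\top$. Put $\Delta=\diag(1,T^{-1},\dots,T^{1-\ell})$ and use the gain $\mu T^{-1}\Delta\beta f^\top$ on this block. Since $\Delta S\Delta^{-1}=TS$ and $f^\top\Delta^{-1}=f^\top$, the corresponding blocks of $G_T^j$ and $G_T^jK_T$ are
\begin{align*}
\mu^j\Delta(I+Y/T)^j\Delta^{-1}\qquad\text{and}\qquad\mu^{j+1}T^{-1}\Delta(I+Y/T)^j\beta f^\top.
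\end{align*}
Write $I+Y/T=(1-1/T)I+(Y+I)/T$. As $Y+I$ is nilpotent, the binomial theorem gives
\begin{align*}
\|(I+Y/T)^j\|\le c(1+j/T)^{\ell-1}e^{-j/T}\le c\,e^{-j/(2T)}.
\end{align*}
Together with $\|\Delta\|=1$ and $\|\Delta^{-1}\|\le T^{r-1}$, this proves~\eqref{eq:lowgain}. Conjugate blocks receive conjugate gains, so $K_T$ is real.

\emph{Step 2: a slow filter.}
For a sequence $\mathbf{u}$, let $\Phi_T\mathbf{u}$ be the solution $\mathbf{z}$ of
\begin{align*}
\mathbf{z}[k+1]=G_T\mathbf{z}[k]+L_0\by_0[k]+K_T\mathbf{u}[k],\qquad\mathbf{z}[0]=0.
\end{align*}
Subtracting the state equation gives
\begin{align}\label{eq:filter}
\Phi_T\mathbf{u}-\bx=\bde_T+H_T(\mathbf{u}-\bx).
\end{align}
Here $\bde_T[0]=-\bx[0]$, $\bde_T[k+1]=G_T\bde_T[k]+L_0\bv_0[k]-\bw[k]$, and $(H_T\mathbf{u})[k]=\sum_{j<k}G_T^jK_T\mathbf{u}[k-1-j]$. The vector $\bde_T[k]$ is a function of $\bx[0:k]$ and $\by_0[0:k]$. By~\eqref{eq:lowgain},
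\begin{align}\label{eq:norms}
\sup_k\E\|\bde_T[k]\|^2\le c\,T^{2r-1},\qquad\sum_j\|G_T^jK_T\|\le c,\qquad\sum_j\|G_T^jK_T\|^2\le c/T.
\end{align}

\emph{Step 3: an internal estimate whose error averages out.}
Choose $L_1$ so that $A_1=A-L_1\mathcal{C}$ is Schur stable. For a constant $T_0\ge2$ to be fixed below, define recursively, from $\tx[0]=0$,
\begin{align*}
\tx[k+1]&=A_1\tx[k]+L_1\tilde\by[k],\qquad\cx=\Phi_{T_0}\tx,\\
\tilde\by_i[k]&=C_i\cx[k]+\frac{1_{\{\bs[k]=i\}}}{p(i)}(\by[k]-C_i\cx[k]),
\end{align*}
where $\tilde\by$ stacks $\tilde\by_1,\dots,\tilde\by_m$. The $i$th block of $\bga[k]=\tilde\by[k]-\mathcal{C}\bx[k]$ is
\begin{align*}
\Big(1-\frac{1_{\{\bs[k]=i\}}}{p(i)}\Big)C_i(\cx[k]-\bx[k])+\frac{1_{\{\bs[k]=i\}}}{p(i)}\bv_i[k].
\end{align*}
It has zero mean given the whole state trajectory and all selections and noises before time $k$. Moreover,
\begin{align}\label{eq:gamma}
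\E\|\bga[k]\|^2\le c\,(1+\E\|\cx[k]-\bx[k]\|^2).
\end{align}
All these second moments are finite by induction. The vectors $\boldsymbol{\nu}[0]=-\bx[0]$ and $\boldsymbol{\nu}[k+1]=L_1\bga[k]-\bw[k]$ are therefore zero-mean and pairwise uncorrelated, and
\begin{align*}
\tx[k]-\bx[k]=\sum_{j\le k}A_1^{k-j}\boldsymbol{\nu}[j].
\end{align*}
Thus $H_T(\tx-\bx)$ is the convolution of $\boldsymbol{\nu}$ with a deterministic kernel. By Young's inequality, \eqref{eq:norms}, and $\sum_j\|A_1^j\|<\infty$, the squared norms of this kernel sum to at most $c/T$. With $\Lambda_k=\max_{j<k}\E\|\bga[j]\|^2$ and $\Lambda_0=0$, we obtain
\begin{align}\label{eq:average}
\E\|(H_T(\tx-\bx))[k]\|^2\le\frac cT(1+\Lambda_k)\qquad\text{for all }T\ge2.
\end{align}
The constants so far do not depend on $T_0$. Combining~\eqref{eq:filter}--\eqref{eq:average} at $T=T_0$ gives
\begin{align*}
\E\|\bga[k]\|^2\le c\,T_0^{2r-1}+\frac c{T_0}\Lambda_k.
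\end{align*}
Fix $T_0$ so that the coefficient of $\Lambda_k$ is at most $1/2$. By induction, $\Lambda_k$ is bounded. Hence $\bet=H_T(\tx-\bx)$ satisfies $\sup_k\E\|\bet[k]\|^2\le c/T$ for all $T\ge2$.

\emph{Step 4: the published estimate.}
Take $\bxi$ independent of everything above, with $\lambda=T^{2r}$, and publish
\begin{align*}
\hx=\Phi_T(\Phi_T\tx+\bxi).
\end{align*}
This estimator is causal. By~\eqref{eq:filter}, $\Phi_T\tx+\bxi=\bx+\bde_T+\bet+\bxi$, and so
\begin{align*}
\be=\bde_T+H_T(\bde_T+\bet)+H_T\bxi.
\end{align*}
Bound the middle term by Minkowski's inequality and the second estimate in~\eqref{eq:norms}, and the last term by the third estimate. This gives $\fP\le cT^{2r-1}+c\lambda/T\le cT^{2r-1}$.

On the horizon $0,\dots,N$, the estimate $\hx$ is a function of $\bx$, $\by_0$, and $\bet+\bxi$. Since $(\bx,\by_0)$ is independent of $\bs$, and $\bxi$ is independent of $(\bs,\bx,\by_0,\bet)$,
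\begin{align*}
I(\bs;\hx\,|\,\bx)\le I(\bs;\bet+\bxi\,|\,\bx,\by_0)\le I(\bet;\bet+\bxi).
\end{align*}
By~\eqref{eq:channel}, $\fI\le c/(T\lambda)=cT^{-2r-1}$.

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
Put $\fD_+=\lim_{\epsilon\downarrow0}\fD(\epsilon)$. By monotonicity and Proposition~\ref{prop:upper}(a), $\fD_+\le\fD(0)<\infty$. Steps 1 and 2 show that $\Pi_d\le d\,\fD_+$. Steps 3 and 4 show that $\fD(0)\le\Pi_d/d+c/\sqrt d$. Letting $d\to\infty$ then gives $\fD_+=\fD(0)$.

\emph{Step 1: a window with no leakage.}
Fix $d$ and take an $\epsilon$-private estimator with $\fP\le\fD_++\epsilon$. Split the times $1,2,\dots$ into windows of length $d$. For the window starting at $t$ and for $0\le j<d$, let $\bs'[j]=\bs[t+j]$ and
\begin{align*}
\bx'[j]&=\bx[t+j]-A^{j+1}\bx[t-1],\qquad\hx'[j]=\hx[t+j]-A^{j+1}\bx[t-1],\\
\by'[j]&=\by[t+j]-C_{\bs'[j]}A^{j+1}\bx[t-1].
\end{align*}
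The triple $\Theta=(\bs',\bx',\by')$ has the law of the model with $X_0=W$. It is independent of the seed and of all states, selections, and measurements before time $t$. Consequently,
\begin{align}\label{eq:causal}
\hx'[j]\text{ is conditionally independent of }\Theta\text{ given }(\bs'[0:j-1],\by'[0:j-1]).
\end{align}
Call $\sum_j\E\{(\hx'[j]-\bx'[j])^\top\Omega(\hx'[j]-\bx'[j])\}$ the cost of the window. By~\eqref{eq:super} and averaging over windows, some window satisfies
\begin{align*}
\text{cost}+\epsilon^{-1/2}I(\bs';\bx',\hx')\le d\,(\fD_++2\epsilon+2\sqrt\epsilon).
\end{align*}
Choose such a window for each $\epsilon$. The laws of $(\Theta,\hx')$ are tight as $\epsilon\to0$, so a subsequence converges weakly. In the limit, the cost is at most $d\,\fD_+$ by lower semicontinuity, and $\bs'$ is independent of $(\bx',\hx')$ by Pinsker's inequality.

Property~\eqref{eq:causal} also passes to the limit, by an argument familiar from causal transport~\cite{lassalle}. It states that $\E\{\varphi(\hx'[j])\psi(\Theta)\}=0$ for every bounded continuous $\varphi$ and every bounded $\psi$ whose conditional mean given $(\bs'[0:j-1],\by'[0:j-1])$ is zero. The law of $\Theta$ is fixed, and $\psi$ can be approximated in $L^1$ of this law by bounded continuous functions. So the identity survives weak convergence.

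\emph{Step 2: a feasible point.}
Work with the limit law and condition on $\bs'=s$. Let $C_s$, $V_s$, and $Q_s$ be the block diagonal matrices along the sequence $s$. Project each entry of $\hx'[j]$ in $L^2$ onto the span of the entries of $\by'[0:j-1]$. This gives $\hx'=N_s\by'+\mathbf{q}$ with $N_s$ strictly block lower triangular.

The residual $\mathbf{q}[j]$ is orthogonal to every linear function $\ell$ of the Gaussian vector $(\bx',\by')$. Indeed, $\bar\ell=\E\{\ell\,|\,\by'[0:j-1]\}$ is linear in $\by'[0:j-1]$, while $\ell-\bar\ell$ is orthogonal to $\by'[0:j-1]$ and, by~\eqref{eq:causal}, to $\hx'[j]$.

It follows that $\E\{\hx'(\bx')^\top\,|\,\bs'=s\}=N_sC_s\Gamma_d$. The left side does not depend on $s$ and $\Gamma_d$ is invertible, so $N_sC_s$ does not depend on $s$. Each of its block columns therefore vanishes on every $\ker C_i$, and hence on $\mathcal{K}$. Thus $N_sC_s=B(I_d\otimes C_0)$ for a single strictly block lower triangular $B$.

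The second moment matrix $R$ of $\hx'-B(I_d\otimes C_0)\bx'$ is also the same for all $s$. By orthogonality, and by Lemma~\ref{lem:gm} applied to each block column,
\begin{align*}
R\succeq N_sV_sN_s^\top\succeq BQ_sB^\top.
\end{align*}
So $(B,R)$ is feasible in~\eqref{eq:sdp}. Its objective equals the cost of the limit window, which proves $\Pi_d\le d\,\fD_+$.

\emph{Step 3: running a feasible point on one block.}
Let $(B,R)$ be feasible, and let $\bar\bx$ be an estimate of $\bx[t]$ computed from data before time $t$. For $0\le j<d$, publish
\begin{align*}
\hx[t+j]=A^j\bar\bx+\sum_{l<j}B_{jl}\big(M_{\bs[t+l]}\by[t+l]-C_0A^l\bar\bx\big)+\bxi[j].
\end{align*}
Given the selections $s$ in the block, $\bxi$ is fresh zero-mean Gaussian noise with covariance $R-BQ_sB^\top$. The part of this covariance with indices up to $j$ involves only $s_0,\dots,s_{j-1}$. Hence $\bxi[j]$ can be drawn causally from its conditional law given $\bxi[0:j-1]$.

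The stacked error is $E_B\bx'+\boldsymbol{\zeta}$, where now $\bx'[j]=\bx[t+j]-A^j\bar\bx$. Given $\bs$, $\bx$, and all noise used earlier, $\boldsymbol{\zeta}$ is zero-mean Gaussian with covariance $R$. Write
\begin{align*}
E_B\bx'=\sum_{l=0}^{d-1}\Psi_l\bw'[l],\qquad\bw'[0]=\bx'[0],\qquad\bw'[l]=\bx'[l]-A\bx'[l-1]\ \text{ for }l\ge1,
\end{align*}
so that $E_B\Gamma_dE_B^\top=\sum_l\Psi_lW\Psi_l^\top$.

\emph{Step 4: joining the blocks.}
It suffices to treat large $d$. Take $(B,R)$ with objective at most $\Pi_d+1\le cd$, and let $g=\lceil\sqrt d\,\rceil$. Since $W$ and $\Omega$ are positive definite, $\sum_l\|\Psi_l\|_F^2\le cd$. Choose $a<g$ with $\|\Psi_a\|_F^2\le c\sqrt d$. Also choose $b\in\{d-g,\dots,d-1\}$ such that the $b$th diagonal block contributes at most $c\sqrt d$ to the objective.

Keep only the block rows and columns $a,\dots,b$ of $B$ and $R$. The shortened pair is still feasible, because each deleted column contributes a positive semidefinite term to $BQ_sB^\top$. Its response matrices are $\Psi_a,\dots,\Psi_b$ with rows deleted. Run it as in Step 3, and let $\kappa=\E\|\bx[t]-\bar\bx\|^2$. The initial error enters through $\Psi_a$ and is independent of the later noises. The block therefore costs at most $\Pi_d+1+c\sqrt d\,\kappa$, and its last error has second moment at most $c\sqrt d\,(1+\kappa)$.

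If the block ends at time $t'$, set $\hx[t'+1]=A\hx[t']$. Then apply $\hx[k+1]=G\hx[k]+L_0\by_0[k]$ for $k=t'+1,\dots,t'+g$. The last value serves as $\bar\bx$ for the next block, which starts at $t'+g+1$. Since $G$ is Schur stable, the $g$ intermediate times cost at most $c\sqrt d\,(1+\kappa)$ in total. For large $d$, the next value of $\kappa$ is at most
\begin{align*}
c+c\|G^g\|^2\sqrt d\,(1+\kappa)\le c+\kappa/2.
\end{align*}
Starting from $\bar\bx=0$ at time zero, we get $\kappa\le c$ in every cycle. Each cycle lasts at least $d-g$ steps, so
\begin{align*}
\fP\le\frac{\Pi_d+c\sqrt d}{d-g}\le\frac{\Pi_d}d+\frac c{\sqrt d}.
\end{align*}
No measurement is used in more than one block or intermediate step. Hence $\hx$ is a fixed function of $\bx$, the block noises $\boldsymbol{\zeta}$, and the intermediate noises $\bv_0$, and the joint law of these noises given $(\bs,\bx)$ does not depend on $(\bs,\bx)$. Thus $(\bx,\hx)$ is independent of $\bs$ and $\fI=0$, which completes the proof.

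\end{document}
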